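# A Trichotomy for Possible Winners in Social Polls on Hereditary Classes of Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the social polls of Gaspers, Naroditskiy, Narodytska and Walsh, agents vote one at a time. Each gives up her top choice if another of her $k$ preferred candidates has a majority among the friends who voted before her. We determine the complexity of the possible winner problem on every class of networks that is closed under deleting agents. The result holds for unweighted agents, an unbounded number of candidates, and every fixed $k\ge2$.

There are three cases. The problem is polynomial if the class has bounded vertex cover number, and NP-complete if the class contains one of finitely many explicit patterns. On every other class it is LOGSNP-hard and has a randomized $N^{O(\log N)}$ algorithm, where $N$ counts agents and candidates. Under the randomized Exponential Time Hypothesis, this exponent has the optimal order, and the problem is neither polynomial nor NP-complete. This intermediate case includes the poll in which everybody sees all earlier votes, where our algorithm is deterministic.

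## 1 Introduction

When votes are visible as they are cast, the order of voting becomes a means of control. An organizer who decides whom to invite first can create a local majority and let later voters follow it. The difficulty of planning such an order depends on who can see whom.

Gaspers, Naroditskiy, Narodytska and Walsh [11] introduced social polls to study this dependence. Each agent finds a few candidates acceptable. She joins the majority of her earlier friends if it backs one of them, and otherwise votes for her favourite. A candidate is a *possible winner* if some order makes it a plurality winner. With an unbounded number of candidates, they proved that recognizing possible winners is NP-complete already on disjoint unions of edges.

That theorem covers every family of networks in which arbitrarily many separate friendships can occur. It leaves open closely knit networks, including the complete graph. The complete graph describes a Doodle poll, the example behind their model.

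We classify the problem on every *hereditary* class of networks, meaning every class closed under deleting agents. Besides polynomial and NP-complete classes, we find exactly one further level. Under a standard hypothesis, its complexity is $N^{\Theta(\log N)}$. The complete graphs lie on this level.

The logarithm has a simple origin. To take over the majority, a new candidate must outvote all previous majority holders together. Only logarithmically many candidates can therefore lead a fully public poll, and choosing them is as hard as finding a set cover of logarithmic size.

The limit of this argument is delicate. The problem stays quasi-polynomial when each agent misses the vote of one other agent. It is NP-complete when the agents form triples and each misses only the votes of her own triple. In that case the organizer can be forced to keep the poll almost tied, so that the two missing votes decide what an agent does.

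## 2 Problem Statement

We use the refined model of [11]. An instance has a graph $G$ on $n$ agents and a set of $m$ candidates, one of which is distinguished as $c^*$. Each agent $v$ has a set $P(v)$ of $k$ preferred candidates and a top choice $p_1(v)\in P(v)$. The number $k\ge2$ is fixed, while $m$ is part of the input. We put $N=n+m$.

In a voting order, an agent *sees* the votes of the neighbours who precede her. If a candidate in $P(v)$ has more than half of the votes that $v$ sees, she votes for that candidate. Otherwise she votes for $p_1(v)$. A candidate's *score* is its number of votes, and all candidates of maximum score win.

The *unweighted possible winner* problem, UPW, asks whether $c^*$ wins in some order. It belongs to NP. We write $\mathrm{UPW}(\mathcal G)$ when the network is promised to lie in a class $\mathcal G$. In the weighted problem WPW, agents have integer weights written in binary, which affect the scores only.

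**Terminology.** Agent $v$ is a *supporter* of $p_1(v)$. She is *converted* if she votes for another candidate. The *$z$-margin* of a collection of votes is the number of votes for $z$ minus the number of other votes.

## 3 Overview of Results

The boundary of NP-hardness is described by the following notion.

**Definition 1.** A *layout* of a graph consists of a partition of the agents into *groups*, a symmetric relation on the groups, and a set of disjoint pairs of agents called *couples*. A group may be related to itself. Two agents who are not a couple are adjacent exactly when their groups are related. The two *partners* of a couple are adjacent exactly when their groups are unrelated.

A layout is *tame* if both partners of every adjacent couple lie in self-related groups. A class is *tame* if, for some $d$, each of its graphs has a tame layout with at most $d$ groups.

The classes that need no couples are those of bounded neighbourhood diversity [14]. They include all classes of bounded vertex cover number.

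**Theorem 1.** *Fix $k\ge2$ and a hereditary class $\mathcal G$, and let the number of candidates be unbounded.*

1. *If $\mathcal G$ has bounded vertex cover number, then $\mathrm{UPW}(\mathcal G)$ is solvable in polynomial time.*
2. *If $\mathcal G$ is tame and has unbounded vertex cover number, then $\mathrm{UPW}(\mathcal G)$ has a randomized $N^{O(\log N)}$ algorithm with one-sided error. The algorithm is deterministic if $\mathcal G$ has bounded neighbourhood diversity. The problem is LOGSNP-hard. It has no $N^{o(\log N)}$ algorithm under the Exponential Time Hypothesis (ETH), and no randomized one under randomized ETH.*
3. *If $\mathcal G$ is not tame, then $\mathrm{UPW}(\mathcal G)$ is NP-complete.*

Under randomized ETH, the problems in case 2 are thus neither polynomial nor NP-hard.

Section 6 gives the algorithms. Section 7 proves the lower bound for case 2 and NP-hardness for a finite list of patterns. Section 8 shows that every hereditary class that is not tame contains a pattern from the list. It also records the much simpler classification of WPW. Table 1 collects the results.

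| Hereditary class | Example | UPW (Thm 1) | WPW (Thm 9) |
|---|---|---|---|
| boundedly many edges | edgeless graphs | P | P |
| bounded vertex cover, unboundedly many edges | stars and edgeless graphs | P | NPC |
| tame, unbounded vertex cover | complete graphs | $N^{\Theta(\log N)}$ | NPC |
| not tame | threshold graphs | NPC | NPC |

*Table 1: Results for an unbounded number of candidates. The entry $N^{\Theta(\log N)}$ refers to randomized time and assumes randomized ETH.*

## 4 Related work

Konczak and Lang [13] defined possible winners for elections with incomplete preferences, and Xia and Conitzer [21] analysed many voting rules in that setting. Betzler and Dorn [3] and Baumeister and Rothe [2] obtained a dichotomy over all pure scoring rules. Our classification ranges over networks instead.

The closest work is [11]. Besides the hardness on disjoint edges, it gives a polynomial algorithm for UPW when both the treewidth and the number of candidates are bounded. It also proves hardness on bipartite graphs with three candidates. We know of no earlier classification for social polls over hereditary classes, and of no earlier result on the complexity of UPW on complete graphs. Chierichetti, Kleinberg and Panconesi [7] and Bredereck and Elkind [4] study the choice of an order in other models of influence. Feldman et al. [8] study majority dynamics with random updates.

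The class LOGSNP is due to Papadimitriou and Yannakakis [17]. Quasi-polynomial problems of this kind have appeared in social choice before, for instance for margins of victory in tournaments [5].

Our structural theorem is in the style of Lozin's description of the nine minimal hereditary classes of unbounded neighbourhood diversity [15], and of the work of Balogh, Bollobás and Weinreich [1]. Our boundary is different, since four of those nine classes are tame. Grouping vertices with nearly equal neighbourhoods follows Gajarský et al. [9]. The randomized step of our algorithm adapts the algebraic method for exact matching problems [6, 16, 20].

## 5 Preliminaries

**Graph theory.** A *pattern* has two or three *columns*, each declared to be a clique or an independent set. Its graph with $t$ *rows* has vertices $x_1,\dots,x_t$ in each column $X$. For each two columns $X,Y$, the pattern specifies a *link*, which says when $x_iy_j$ is an edge:

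- never (*empty*) or always (*complete*);
- when $i=j$ (*matching*) or when $i\ne j$ (*co-matching*);
- when $i\le j$ (*half graph*).

A class *contains* the pattern if it contains this graph for every $t$. We call the following finitely many patterns *hard*.

- **(H1)** Two columns, at least one of them independent, linked by a matching.
- **(H2)** Two columns linked by a half graph.
- **(H3)** Three columns $A,B,C$, where $C$ is linked to each of $A$ and $B$ by a matching or a co-matching, and the link between $A$ and $B$ is not a half graph.

In a hereditary class we may take a new row and keep only one of its vertices. We call that vertex a *loner* of its column.

**Hard problems.** Satisfiability is NP-complete even if each literal occurs in at most two clauses. This follows from [19] after eliminating pure literals.

An instance of 3-dimensional matching (3DM) has disjoint sets $\Omega_A,\Omega_B,\Omega_C$ of size $q$ and a set of triples in their product. Deciding whether there are $q$ disjoint triples is NP-complete [10]. We assume that every element occurs in a triple, and we replace the instance by six disjoint copies of itself. The new instance has the following property.

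> $(*)$ If some triples cover all but at most five elements of $\Omega_C$, and no two of them share an element of $\Omega_A\cup\Omega_B$, then the instance has a solution.

Indeed, in one of the copies all elements of $\Omega_C$ are covered. Choosing one triple for each of them solves that copy, and hence all copies.

ETH states that, for some $\varepsilon>0$, 3-SAT on $\nu$ variables has no $O(2^{\varepsilon\nu})$ algorithm [12]. Randomized ETH states the same for bounded-error algorithms. Dominating Set in tournaments is LOGSNP-complete [17], and every tournament on $\nu$ vertices has a dominating set of size at most $\log_2\nu+1$.

## 6 Tractable cases

Throughout this section $d$ is fixed, and implicit constants may depend on it.

A tame layout with at most $d$ groups can be found in polynomial time when one exists. Try all choices of the relation, of one representative per group, and of the representatives' partners together with their groups. Any other agent is adjacent to exactly those representatives whose groups are related to hers. This identifies her group, up to groups that are related to the same groups and are therefore interchangeable. The couples are the pairs that disagree with the relation, and we check Definition 1. The same search finds a layout without couples if there is one.

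Let the groups be $V_1,\dots,V_d$, and let $W_i$ be the union of the groups related to $V_i$. Given an order and $v\in V_i$, let $s(v)$ be the number of agents of $W_i$ who precede $v$. Agent $v$ sees their votes, except that her partner's vote may be added or removed.

An *epoch* is an interval of the order in which $s(v)\le 2s(u)$ for all agents $u,v$ of the interval that belong to the same group.

Fix a linear order on the candidates. The next lemma shows that, within an epoch, a bounded number of counters suffices to detect every majority.

**Lemma 1.** *Suppose the layout is tame. For every epoch, the candidates can be partitioned into at most $8d+1$ intervals, called blocks, with the following property. If a block holds more than half of the votes seen by an agent of the epoch, then it consists of one candidate.*

*Proof.* We mark at most four candidates for each group $V_i$ that meets the epoch. Let $s$ be the smallest value of $s(v)$ among its members in the epoch.

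Suppose $s=0$, so that all these members have $s(v)=0$. If $V_i$ is not self-related, tameness implies that they see no vote. If $V_i$ is self-related, there is only one such member, and she sees at most one vote. Mark the candidate of that vote.

Suppose $s\ge1$. At most $2s$ votes are cast in $W_i$ before the last of these members. Sort them by candidate, and mark the candidates at positions divisible by $\lceil s/2\rceil$. An interval without a marked candidate holds fewer than $s/2$ of these votes. For each member $v$, it therefore holds fewer than half of the $s(v)$ earlier votes from $W_i$. Adding or removing one vote cannot give it more than half.

Take as blocks the marked candidates and the maximal intervals of unmarked candidates. ∎

**Theorem 2.** *Suppose we are given a tame layout with at most $d$ groups, and a number $E\ge1$ such that every voting order can be cut into at most $E$ epochs. Then UPW can be decided in time $N^{O(E)}$ by a randomized algorithm that never accepts a no-instance. If there are no couples, the algorithm is deterministic.*

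*Proof.* The algorithm tries all sequences $\Pi_1,\dots,\Pi_E$ of partitions of the candidates into at most $8d+1$ intervals. There are $N^{O(E)}$ of them. Fix one.

**Plans.** A *unit* is a couple or an agent without a partner. A *role* of a unit assigns to each member $v$ a *period* $e(v)\in\{1,\dots,E\}$ and a *signal*. The signal is either $\bot$ or a one-candidate block of $\Pi_{e(v)}$. For a couple, the role also says who votes first, consistently with the periods. The *intended vote* of $v$ is $z$ if her signal is $\{z\}$ with $z\in P(v)$, and is $p_1(v)$ otherwise.

A *plan* gives a role to each unit. An order *realizes* the plan if:

- it lists the agents by period and respects the order within each couple; and
- for every $v$, the signal is the block of $\Pi_{e(v)}$ that holds a majority of the intended votes of her earlier neighbours, or $\bot$ if no block does.

In a realizing order, all agents cast their intended votes. This follows by induction along the order, since a candidate cannot have a majority unless its block does. Conversely, by Lemma 1, every order realizes a plan for some sequence of partitions, with its epochs as periods.

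**Signatures.** The *description* of $v$ consists of her group, her signal, and the block of $\Pi_{e(v)}$ containing her intended vote. If her partner precedes her, it also gives the partner's group and the block of $\Pi_{e(v)}$ containing the partner's intended vote. The *type* of a unit in period $e$ is the ordered list of descriptions of its members with period $e$. There are $O(1)$ types per period.

Call a candidate *tracked* if it is $c^*$ or forms a one-candidate block of some $\Pi_e$. The *signature* of a plan records:

1. for each period $e$, group $V_i$ and block $Q\in\Pi_e$, the number of agents of $V_i$ with period less than $e$ and intended vote in $Q$;
2. for each period, the number of units of each type;
3. the number of intended votes for each tracked candidate.

It is a vector in $\{0,\dots,n\}^D$ with $D=O(E)$. It is a sum of contributions, one for each unit, determined by that unit's role.

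The signature determines whether the plan is realizable, and this can be tested in polynomial time per period. Consider period $e$. A *state* records, for each type, how many first members and how many second members have voted. The second count may not exceed the first. There are $n^{O(1)}$ states.

Together with item 1, a state gives the number of intended votes so far from each group in each block. Hence it determines whether an agent with a given description, voting next, would receive her signal. We search for a path of such moves from the zero state to the state prescribed by item 2. Every realizing order gives such a path. Conversely, a path gives an order: assign the $j$th first-member move and the $j$th second-member move of a type to the $j$th unit of that type.

**Winning plans.** Call an agent *loyal* if her intended vote is her top choice. Call a plan *$M$-bounded* if every candidate has at most $M$ loyal supporters. An untracked candidate receives intended votes only from its loyal supporters.

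Consequently, $c^*$ is a possible winner if and only if, for some sequence of partitions and some $M\le n$, there is a realizable $M$-bounded plan that gives $M$ votes to $c^*$ and at most $M$ to every tracked candidate. All these conditions except $M$-boundedness can be read from the signature. It remains to find the signatures of $M$-bounded plans.

**Without couples.** Process the agents in order of their top choices, trying all roles for each. Keep the attainable pairs consisting of a partial signature and the number of loyal supporters of the current candidate. Discard a pair when that number exceeds $M$. This takes time $N^{O(E)}$.

**With couples.** We build a graph $H$ on the agents and some *spare* vertices. The spare vertices are $M$ *seats* for each candidate, a vertex $o_U$ for each unit $U$, and one more vertex if needed to make $|V(H)|$ even. Join each agent to the seats of her top choice. Make the spare vertices a clique, and make each set $U\cup\{o_U\}$ a clique.

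Given a perfect matching, let $J_U$ be the set of members of $U$ who are not matched to seats. Inside $U\cup\{o_U\}$, the matching uses no edge if $J_U=\emptyset$, the edge $vo_U$ if $J_U=\{v\}$, and the edge $uv$ if $J_U=\{u,v\}$. A family $(J_U)$ arises from a perfect matching exactly when each candidate has at most $M$ supporters outside $\bigcup_U J_U$. Sufficiency holds because the leftover spare vertices can be matched to one another.

Give each role $\rho$ of each unit an indeterminate $\xi_\rho$. Let $\omega(\rho)$ be its contribution to the signature, read as an integer in base $n+1$. For $J\subseteq U$, put
$$f_{U,J}=\sum_\rho \xi_\rho\,t^{\omega(\rho)},$$
where the sum is over the roles of $U$ whose set of non-loyal members is $J$. The signal $\bot$ is always available, so $f_{U,\emptyset}\ne0$.

Form a skew-symmetric matrix $T$ supported on the edges of $H$. The edge corresponding to a nonempty $J\subseteq U$ has entry $f_{U,J}/f_{U,\emptyset}$. Every other edge has its own new indeterminate. The Pfaffian is a signed sum over perfect matchings, so
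$$\Phi=\operatorname{Pf}(T)\prod_U f_{U,\emptyset}$$
is a polynomial. It has one monomial for each pair consisting of a perfect matching and a plan whose non-loyal agents are the unseated ones. Different pairs give different monomials. Thus the coefficient of $t^\omega$ is nonzero exactly when $\omega$ encodes the signature of an $M$-bounded plan.

Each coefficient has polynomial degree in the other indeterminates. Substitute independent random values for them from a sufficiently large prime field of size $N^{O(E)}$. By the Schwartz–Zippel lemma [18], with probability at least $2/3$ a given nonzero coefficient stays nonzero and no $f_{U,\emptyset}$ becomes the zero polynomial in $t$. If one does, we abandon this trial.

All degrees in $t$ are below $(n+1)^D$. We can therefore evaluate $\Phi$ at $(n+1)^D$ points where no $f_{U,\emptyset}$ vanishes, and interpolate. We accept if a nonzero coefficient encodes a realizable winning signature. The total time is $N^{O(E)}$. ∎

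**Corollary 1.** *On a tame class, UPW has a randomized $N^{O(\log N)}$ algorithm with one-sided error. It is deterministic for bounded neighbourhood diversity. For bounded vertex cover number, UPW is solvable in polynomial time.*

*Proof.* Cut an order whenever the number of votes cast in some $W_i$ reaches a power of two. This gives at most $1+d(\log_2n+1)$ epochs.

If $G$ has a vertex cover of size $\tau$, make each cover vertex a group, and group the other agents by neighbourhood. This layout has at most $\tau+2^\tau$ groups and no couples. Between consecutive cover vertices of an order, $s(v)$ is constant on each group. Hence $2\tau+1$ epochs suffice. ∎

## 7 Intractable cases

We write $(p,z)$ for an agent with top choice $p$ who also prefers $z$. We write $(p)$ for a *stubborn* agent, who always votes for $p$. Preference sets are filled up to size $k$ with dummy candidates. These have no supporters and so never receive a vote.

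The *loss* of a candidate is its number of supporters minus its score. Each reduction specifies a set of *core* agents and assigns an integer *demand* $\delta(z)$ to some candidates. The other candidates are *free*.

Choose $M$ larger than the number of core agents plus $\max_z|\delta(z)|$. Add a new candidate $c^*$ with $M$ stubborn supporters. For each candidate $z$ with a demand, add stubborn supporters until it has $M+\delta(z)$ supporters. We call the added agents *padding*. Free candidates have no padding and score less than $M$. Therefore:

> $c^*$ wins exactly when every candidate $z$ with a demand has loss at least $\delta(z)$.

**Theorem 3.** *On complete graphs, and also on complete bipartite graphs, UPW is LOGSNP-hard. It has no $N^{o(\log N)}$ algorithm under ETH, and no randomized one under randomized ETH.*

*Proof.* We reduce from Set Cover: can a nonempty universe $\Omega$ be covered by at most $r$ sets of a given family? The reduction takes time polynomial in $2^r$ and the input size.

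Each element $u$ is a candidate with demand 1. Each set $S$ is a free candidate with $L$ stubborn supporters, where $L$ is specified below. For each $u\in S$ there is an agent $(u,S)$.

**Complete bipartite graphs.** Let $L=2^{r-1}$. Put the supporters of the sets on one side, $B$, and everybody else on the other.

Suppose the demands are met. Let $S_1,S_2,\dots$ be the sets that at some moment have a majority of the votes cast in $B$, listed by the first such moment. They cover $\Omega$. Let $\varphi_i$ be the number of votes for $S_i$ at its first such moment. Then $\varphi_i>\varphi_1+\dots+\varphi_{i-1}$, so $2^{i-1}\le\varphi_i\le L$. There are thus at most $r$ sets.

Conversely, take a cover $S_1,S_2,\dots$ with at most $r$ sets. For each $i$ in turn, let $2^{i-1}$ supporters of $S_i$ vote, followed by the agents $(u,S_i)$. These agents are converted, so the demands are met.

**Complete graphs.** Let $s=|\Omega|+1$ and $L=2^rs$. Add an agent $(w)$ and $s-1$ agents $(g,w)$, where $w$ is free and $\delta(g)=s-1$.

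Suppose the demands are met, and define $S_i$ and $\varphi_i$ using all votes. Once a set has a majority, the $w$-margin is negative, and the single supporter of $w$ cannot make it positive. So all $s$ votes for $w$ are cast earlier. Hence $\varphi_i>s+\varphi_1+\dots+\varphi_{i-1}$, which gives $\varphi_i>2^{i-1}s$. Nobody is converted to $S_i$ before its first majority, so $\varphi_i\le L$ and $i\le r$.

Conversely, given a cover, begin with $(w)$ and the agents $(g,w)$. They cast $t_0=s$ votes. If $t_{i-1}$ votes have been cast, let $t_{i-1}+1$ supporters of $S_i$ vote, followed by the agents $(u,S_i)$. Then $t_i\le2t_{i-1}+s$, so $t_i\le(2^{i+1}-1)s$. No set needs more than $L$ supporters.

**Consequences.** Dominating Set in tournaments is Set Cover with logarithmic $r$, which gives LOGSNP-hardness.

Given a 3-CNF formula on $\nu$ variables, split the variables into $r=\lceil\sqrt\nu\rceil$ bundles of size at most $r$. Let $\Omega$ consist of the bundles and the clauses. For each assignment to a bundle, take the set containing that bundle and the clauses the assignment satisfies. There is a cover by $r$ sets exactly when the formula is satisfiable. The resulting poll has $N=2^{O(\sqrt\nu)}$, so an $N^{o(\log N)}$ algorithm would run in time $2^{o(\nu)}$. ∎

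**Theorem 4.** *UPW is NP-complete on every hereditary class that contains a pattern (H1).*

*Proof.* If both columns are independent, we use [11, Theorem 7]. It states that UPW with two preferred candidates per agent is NP-complete on disjoint unions of edges and isolated vertices.

Otherwise each row has a *hub* in the clique and a *leaf* adjacent only to that hub. We reduce from satisfiability with each literal in at most two clauses.

Every variable and every clause is a candidate with demand 1. Each literal $\ell$ gives two candidates $\ell,\ell'$, with demands $0$ and $-1$ respectively. There is also a free candidate $y$. A *switch from $p$ to $z$* is a row with hub $(z)$ and leaf $(p,z)$. It is *used* if the leaf is converted. The core contains:

- a switch from each variable to each of its two literals;
- a switch from each clause to $\ell'$, for each literal $\ell$ of the clause;
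- for each literal $\ell$, a row called its *lever*, with hub $(\ell',y)$ and leaf $(\ell,\ell')$;
- two loners $(y)$ in the clique.

The padding consists of loners in the clique.

**Check an assignment.** Suppose the demands are met. Each variable uses a switch to one of its literals. Choose one such literal $\ell$ and make it false. The demand of $\ell$ forces the leaf of its lever to be converted, so the hub of that lever votes for $\ell'$. The demand of $\ell'$ then allows no switch to $\ell'$ to be used. Every clause uses a switch, and therefore contains a true literal.

**Order construction.** Given a satisfying assignment, select the leaves of the switches to false literals and of the levers of false literals. For each clause, also select the leaf of one switch to an $\ell'$ with $\ell$ true.

The unselected leaves vote first. Next come the two agents $(y)$ and the lever hubs of true literals, who are converted. Then all remaining stubborn agents vote, including the $M$ supporters of $c^*$. The other lever hubs follow and are not converted. Finally, the selected leaves copy their hubs. For a true literal $\ell$, the loss of $\ell'$ is at least $1-2=-1$. All other demands are met with equality. ∎

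**Theorem 5.** *UPW is NP-complete on every hereditary class that contains a pattern (H2).*

*Proof.* By deleting vertices, we can divide the columns $A,B$ into sets $A_0,A_1,\dots$ and $B_1,B_2,\dots$ of any sizes, with $A_i$ joined to $B_j$ exactly when $i\le j$. Reversing the rows exchanges the roles of the columns. So either $A$ is independent or both columns are cliques.

Take a CNF formula with $\nu$ variables. Clauses are candidates with demand 1, and literals are free candidates. For each clause $\kappa$ containing a literal $\ell$ of the $i$th variable, put a *clause agent* $(\kappa,\ell)$ in $A_i$. The padding goes in $A_{\nu+2}$, where no agent of $B$ will see it.

If the demands are met, every clause has a converted agent. To deduce satisfiability, it suffices to show that conversions to both $\ell$ and $\bar\ell$ cannot occur.

**Column $A$ is independent.** Put one stubborn supporter of each literal of the $i$th variable in $B_i$. A clause agent converted to $\ell$ sees the supporter of $\ell$ and no other vote. That supporter therefore precedes the supporter of $\bar\ell$, which excludes conversions to both.

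Given a satisfying assignment, for $i=1,\dots,\nu$ let the supporter of the true literal vote, followed by the clause agents who prefer it. All these clause agents are converted.

**Both columns are cliques.** Let $s$ be one more than the number of clause agents. Add:

- $s$ agents $(z)$ in $A_0$, with $z$ free;
- $3s$ agents $(\ell,y)$ in $B_i$, for each literal $\ell$ of the $i$th variable;
- one agent $(y)$ and $s-1$ agents $(g,y)$ in $B_{\nu+1}$.

Set $\delta(g)=s-1$ and $\delta(y)=-(s-1)$. If the demands are met, the agents converted to $y$ are exactly the agents $(g,y)$.

Let $b$ be the first supporter of a literal to vote. She sees all earlier core votes for $y$ and is not converted. After her vote, the $y$-margin of the core votes is therefore negative, and the single core supporter of $y$ cannot make it positive. Agents of $B_{\nu+1}$ see exactly the earlier core votes, so none of them is converted after $b$.

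It follows that all $s$ core votes for $y$ precede $b$. Since $b$ is not converted, at least $s$ votes from $A$ also precede her. None of these $2s$ votes is for a literal, and every later clause agent sees them.

A clause agent converted to $\ell$ thus sees more than $2s$ votes for $\ell$. If the first conversion to $\bar\ell$ came later, that agent would need more than $4s$ votes from supporters of $\bar\ell$. There are only $3s$ supporters.

Conversely, given a satisfying assignment, begin with $(y)$, the agents $(g,y)$, and $A_0$. No supporter of a literal can now be converted. For $i=1,\dots,\nu$, let the supporters of the true literal vote, followed by the clause agents who prefer it. Each of these clause agents sees at least $3s$ votes for the literal and fewer than $3s$ others. The demands are met. ∎

The next two reductions start from 3DM. Each triple $(p,p',p'')$ gives a row with agents $a\in A$, $b\in B$ and $c\in C$, who support $p,p'$ and $p''$ respectively. We call $a$ and $b$ the *mates* of $c$. All other agents are loners.

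**Theorem 6.** *UPW is NP-complete on every hereditary class that contains a pattern (H3) in which $C$ is independent.*

*Proof.* By Theorem 4, we may assume that both links at $C$ are co-matchings. Put $\varepsilon=1$ if the link between $A$ and $B$ is complete or a co-matching, and $\varepsilon=0$ otherwise.

The agents of a row are $(p,x)$, $(p',x')$ and $(p'',y)$. All elements have demand 1, and $x,x',y$ are free. Column $C$ also holds one agent $(x)$, $\varepsilon q+3$ agents $(x')$, and the padding. Column $A$ holds $q$ agents $(y)$, and column $B$ holds $q-1$.

**Order construction.** Given a solution, select its $q$ rows. Agent $(x)$ votes first, and the selected agents of $A$ follow and are converted. The agents $(x')$ vote next, followed by the selected agents of $B$. Each of the latter sees at most $\varepsilon q+2$ votes that are not for $x'$, so she is converted.

Now the agents $(y)$ vote. Each selected agent of $C$ then sees $2q-1$ votes for $y$ and $2q-2$ others, and is converted. The demands are met however the order continues.

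**Check a matching.** Suppose the demands are met. Let $c$ be any converted agent of $C$ other than the first five. Let $\alpha$ and $\beta$ be the $y$-margins of the votes cast before $c$ in $A$ and in $B$. She misses at most two of these votes, so
$$\alpha+\beta\ge-1. \tag{1}$$
Every later agent of $A\cup B$ sees at least five votes for $y$ from $C$.

Call $A$ or $B$ *finished* if none of its agents is converted after $c$. A finished column has at least $q$ conversions before $c$. Thus $\alpha\le0$ if $A$ is finished, and $\beta\le-1$ if $B$ is finished.

Suppose $A$ is unfinished. Consider the $x$-margin seen by its first agent converted after $c$. Column $C$ contributes at most $-4$. Column $B$ contributes at most $0$, and at most $1-|\beta|$ if $\varepsilon=1$. Column $A$ contributes $0$ if it is independent and at most $-\alpha$ otherwise.

The total is positive, so $\alpha\le-5$. If $\varepsilon=1$, we also get $\alpha\le-4-|\beta|$, contrary to (1). Using (1) again,
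$$A\text{ unfinished}\ \Longrightarrow\ \varepsilon=0\text{ and }\beta\ge4. \tag{2}$$

Suppose $B$ is unfinished. Consider the $x'$-margin seen by its first agent converted after $c$. Column $C$ contributes at most $\varepsilon q-2$. Column $A$ contributes at most $0$. If $\varepsilon=1$, then $A$ is finished by (2) and contributes at most $1-q$. So $B$ must contribute at least 2, and
$$B\text{ unfinished}\ \Longrightarrow\ \beta\le-2. \tag{3}$$

We have shown that $\beta\le-1$ whether or not $B$ is finished. By (2), $A$ is finished and $\alpha\le0$. Now (1) gives $\alpha=0$ and $\beta=-1$, and (3) shows that $B$ is finished.

Consequently, exactly $q$ agents in each of $A$ and $B$ vote before $c$ for a candidate other than $y$. They are all the converted agents of these columns, one for each element. Since $\alpha+\beta=-1$ and $c$ is converted, both her mates are among them. The rows of all such agents $c$ satisfy $(*)$. ∎

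When $C$ is a clique, one conversion in $C$ makes the next easier. The following construction removes this advantage by forcing the poll to stay near a tie.

**Theorem 7.** *UPW is NP-complete on every hereditary class that contains a pattern (H3) in which $C$ is a clique.*

*Proof.* Call $A$ or $B$ *near* if it is linked to $C$ by a co-matching, and *far* if it is linked by a matching. By Theorem 4, we may assume that far columns are cliques. Let $f\in\{0,1,2\}$ be the number of far columns, and put
$$R=(2-f)q,\qquad L=2R+q+3.$$

A row agent in $C$ or in a far column has the form $(p,y)$, and her element has demand 1. A row agent in a near column has the form $(p,x)$. The demand of her element is one less than the number of triples containing it.

Each far column also holds one agent $(y)$ and $2q+2$ agents $(z)$. Column $C$ also holds:

- one agent $(y)$;
- $R$ *pushers* $(g,y)$, with $\delta(g)=R$;
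- $L$ agents $(w,y)$;
- two *closers* $(g',w)$, with $\delta(g')=2$;
- agents $(x)$, one more in number than all other core agents together.

Candidates $w,x,z$ are free. If $f=0$, then $y$ is free and the padding goes in $C$. If $f\ge1$, then $\delta(y)=-3q$ and the padding goes in a far column.

Let $W$ be the union of $C$ and the near columns. In either case $y$ has exactly one supporter in $W$. Let $\mu$ be the current $y$-margin of the votes cast in $W$. A loner in $C$ sees $y$-margin $\mu$. A row agent in $C$ sees $\mu$ plus a correction for each mate who has already voted:

- a near mate adds $1$, since her vote is hidden and is not for $y$;
- a far mate adds $1$ if she was converted, and $-1$ otherwise.

**Order construction.** Given a solution, select its rows and proceed in four stages.

1. In the far columns, the core agents $(y)$ vote, followed by the selected row agents, who are converted. Then the agents $(z)$ vote, followed by the unselected row agents, who are not converted. We still have $\mu=0$.
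2. The agent $(y)$ in $C$ votes, followed by the pushers, who are converted. The $R$ selected near agents then vote for their top choices, and one agent $(x)$ votes. Again $\mu=0$.
3. Repeat $q$ times: an agent $(w,y)$ votes for $w$, making $\mu=-1$, and a selected agent of $C$ follows. She sees $y$-margin 1, is converted, and restores $\mu=0$.
4. The remaining agents $(w,y)$ vote. In $W$, candidate $w$ now has $L$ votes against $L-1$ others, so the closers come next and are converted. The remaining agents $(x)$ vote, followed by the unselected near agents, who are converted. The unselected agents of $C$ and the padding vote last and are not converted.

There are $R+q+fq=3q$ conversions to $y$, and all demands are met.

**Confine the margin.** Conversely, suppose the demands are met. Each vote in $W$ moves $\mu$ by one. A *high rise* is an upward move from $\mu\ge0$, and a *high fall* is a downward move from $\mu\ge1$. A *deep fall* is a downward move from $\mu\le-1$.

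A conversion to $y$ in $W$ requires $\mu\ge-1$. Hence only the single supporter of $y$ in $W$ can move $\mu$ upward from a value of $-2$ or less. After two deep falls, $\mu$ therefore stays at most $-2$. This proves:

> $(\dagger)$ At most one deep fall precedes the last conversion to $y$ in $W$.

Both closers are converted, and each makes a deep fall. So all conversions to $y$ in $W$ precede the second closer. She sees a majority for $w$, which has at most $L+1$ votes. At most $L$ other votes have thus been cast in $W$, and at least $R+q$ of them are for $y$. This leaves at most $R+3$ votes for neither $y$ nor $w$.

A vote for $w$ is never a high fall. Indeed, at $\mu\ge1$ an agent $(w,y)$ would be converted, and a closer would not be. There are therefore at most $R+3$ high falls before the second closer. Since $\mu<0$ when she votes, the number of high rises before her is the same.

The pushers make $R$ of these rises. Hence all but at most three converted row agents of $C$ vote at $\mu=-1$. Each agent who does so needs a correction of $2$. Both her mates precede her, and her far mates are converted.

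**Check a matching.** Let $c$ be such an agent, and suppose that a near mate $a$ of $c$ is converted to $x$. All votes for $x$ are cast in $W$, and all votes for $y$ in $W$ are cast in $C$. Since $a$ precedes $c$, she sees every earlier vote from $C$. Her majority for $x$ thus implies $\mu\le-1$, and she makes a deep fall. By $(\dagger)$, this affects at most one row.

We have discarded at most four converted row agents of $C$. In the rows of the others, all near mates are unconverted and all far mates are converted.

An element of a near column has at most one unconverted row agent, by its demand. If $f\ge1$, the demand of $y$ permits only $3q$ conversions to $y$. The pushers and the elements of $C$ and of the far columns need all of them. So an element of a far column has exactly one converted row agent. The remaining rows therefore satisfy $(*)$. ∎

## 8 No other cases

**Theorem 8.** *A hereditary class is tame if and only if it contains no hard pattern.*

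*Proof.* First suppose that a hard pattern with sufficiently many rows has a tame layout with $d$ groups. Pass to many rows in which each column lies within one group. Two vertices of a group are distinguished by at most two other vertices, namely their partners. This excludes a half graph.

For a matching or co-matching link, each vertex has at most one partner, so the adjacency between different rows agrees with the relation on groups. The two linked vertices of each row are then a couple. In (H3), this gives a vertex of $C$ two partners. In (H1), it puts a large independent set inside a self-related group. Both are impossible.

Now let $\mathcal G$ be hereditary and contain no hard pattern, and let $G\in\mathcal G$. Below, "bounded" means bounded in terms of $\mathcal G$. The following two kinds of sequence in $G$ have bounded length.

**(a)** Disjoint pairs $(a_i,b_i)$ such that the adjacency of $a_i$ and $b_j$ has one value for all $i<j$ and the opposite value for all $i>j$.

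**(b)** Disjoint triples $(a_i,b_i,c_i)$ such that the $c_i$ are linked to the $a_i$, and also to the $b_i$, by a matching or a co-matching.

Indeed, Ramsey's theorem gives a long subsequence in which every adjacency depends only on the columns and on whether $i<j$, $i=j$ or $i>j$. In (a) we obtain (H2), after reversing the rows and shifting one column if necessary. In (b) we obtain either (H3) or a long sequence of kind (a).

**Few very different neighbourhoods.** We claim that, for some bounded $K$, there are no $K$ vertices whose neighbourhoods pairwise differ in at least $K$ vertices.

Otherwise we can find arbitrarily many vertices $v_1,v_2,\dots$ and, for each $i<j$, three vertices $w^1_{ij},w^2_{ij},w^3_{ij}$, each adjacent to exactly one of $v_i,v_j$. A greedy choice makes all these vertices distinct. By Ramsey's theorem for pairs and triples, we may assume that, for each $h\in\{1,2,3\}$, the adjacency of $w^h_{ij}$ and $v_l$ has fixed values $e_1,\dots,e_5$ in the five cases
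$$l<i,\qquad l=i,\qquad i<l<j,\qquad l=j,\qquad l>j.$$
These values may depend on $h$, and $e_2\ne e_4$.

If $e_1\ne e_3$, fix $j$ as the last index. The pairs $(v_i,w^h_{ij})$ then form a long sequence of kind (a). If $e_3\ne e_5$, fix $i$ as the first index and argue likewise.

So $e_1=e_3=e_5$, and $w^h_{ij}$ has the same adjacency to all $v_l$ with exactly one exception, which is $v_i$ or $v_j$. Two values of $h$ agree on which of the two it is. For $(i,j)=(1,2),(3,4),\dots$, take these two witnesses and their exceptional vertex. This is a long sequence of kind (b), which proves the claim.

**Groups.** Take a maximal set $S$ of vertices whose neighbourhoods pairwise differ in at least $K$ vertices. Then $|S|<K$. Assign to each vertex $u$ a representative in $S$ whose neighbourhood differs from that of $u$ in fewer than $K$ vertices. Group the vertices by their representative and their set of neighbours in $S$. The number of groups is bounded.

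For groups $X,Y$, let $\phi(X,Y)$ be the adjacency between the representative of $X$ and the vertices of $Y$. Each $u\in X$ disagrees with $\phi(X,\cdot)$ on fewer than $K$ vertices. If $\phi(X,Y)\ne\phi(Y,X)$, every pair in $X\times Y$ is a disagreement for one of its ends. Then $|X||Y|<K(|X|+|Y|)$, so one of the groups has fewer than $2K$ vertices.

Set aside all groups with fewer than $2K$ vertices. On the remaining groups, $\phi$ is a symmetric relation. The pairs of remaining vertices that disagree with it form a graph $F$ of maximum degree less than $K$.

**Couples.** Suppose $F$ has many vertices of degree at least two. We can greedily choose many disjoint paths $a_ic_ib_i$ in $F$, with no edge of $F$ between different paths. Many of these have the same triple of groups, and they form a sequence of kind (b). So the number of vertices of degree at least two is bounded. Set them aside. Now $F$ is a matching.

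Consider the edges of $F$ that are edges of $G$ and have an end in a group that is not self-related. Those with the same two groups induce a pattern (H1), so their number is bounded. Set their ends aside as well.

The remaining graph has a tame layout whose couples are the edges of $F$. Restore each of the boundedly many vertices set aside as a group of its own, and split the other groups by their adjacency to these vertices. This gives a tame layout of $G$ with boundedly many groups. ∎

*Proof of Theorem 1.* Corollary 1 gives the upper bounds. Case 3 follows from Theorems 4–8.

For the lower bounds in case 2, note that graphs in $\mathcal G$ have arbitrarily large matchings. They therefore have arbitrarily many disjoint edges between the same two groups $X,Y$, possibly equal. If one of these groups is self-related, deleting one partner of each couple inside it leaves a large clique.

Otherwise $X$ and $Y$ are independent, distinct and related. Choosing many vertices of $X$, and many vertices of $Y$ other than their partners, gives a large induced complete bipartite graph with equal sides. So $\mathcal G$ contains all complete graphs or all complete bipartite graphs, and Theorem 3 applies. ∎

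**Corollary 2.** *For every graph $H$ with at least three vertices, UPW is NP-complete on the graphs with no induced copy of $H$.*

*Proof.* It suffices to consider the four graphs on three vertices. Disjoint edges avoid the triangle and the path. Two cliques linked by a half graph avoid three independent vertices. Complements of disjoint triangles, which form a pattern (H3), avoid an edge plus an isolated vertex. ∎

With weights the intermediate case disappears. The reduction below is a variant of the one from Partition in [11].

**Theorem 9.** *On a hereditary class, WPW is polynomial if the number of edges is bounded, and NP-complete otherwise.*

*Proof.* In the first case, try all orders of the non-isolated agents. In the second, the class contains all disjoint unions of edges if its degrees are bounded. If its degrees are unbounded, it contains all stars or all complete graphs, by Ramsey's theorem.

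Take positive integers $h_1,\dots,h_r$ with sum $2K$. Introduce *heavy* agents $(x,y)$ of weights $(r+1)h_j$, and an agent $(c^*)$ of weight $(r+1)K+r$. All further agents have weight 1.

For disjoint edges, give each heavy agent a neighbour $(y)$. For a star, add a centre $(y)$. For a complete graph, add one agent $(y)$ and $r+1$ agents $(z)$.

In each case we can convert exactly any chosen set of heavy agents. On the complete graph, start with $(y)$, continue with the chosen agents, and then let the agents $(z)$ vote. Candidate $c^*$ wins exactly when the integers of the converted agents sum to $K$. This is Partition, which is NP-complete [10]. ∎

## 9 Conclusions

For the majority model of social polls with an unbounded number of candidates, we have classified the possible winner problem on all hereditary classes of networks. With unweighted agents, finitely many patterns account for the NP-complete case. Every class that avoids them has a randomized quasi-polynomial algorithm. Under ETH, polynomial time is possible exactly when the vertex cover number is bounded. Under the same hypothesis, controlling a fully public poll by its voting order is an NP-intermediate problem.

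We have not classified the necessary winner problem, or the possible winner problem with a fixed number of candidates. For unweighted agents, both are polynomial on graphs of bounded treewidth [11], so tameness is not the boundary there. It also remains to remove the randomness from our algorithm for layouts with couples.
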